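\documentclass[12pt, a4paper, leqno]{amsart}
\usepackage{amsmath,amssymb,geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\fr}{{\rm free}}
\DeclareMathOperator{\Tr}{Tr}

\title[Maxima of $k$-wise free random variables]{A sharp threshold for convergence of densities of maxima of $k$-wise free random variables}
\author{Claude}
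\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Kindaichi and Ueda proved that, under the von Mises condition, the density of the normalized spectral maximum of $n$ free identically distributed variables converges to a free extreme value density. We determine how far freeness can be relaxed to $k$-wise freeness in this theorem. Let $2\le k<n$ and $k/n\to\theta$. Where the tail of the limit law is below $\theta$, the density is eventually the same as for free variables. At each interior point of the support where the tail is above $\theta$, we construct samples whose density vanishes on an adjacent interval. Thus the densities converge locally uniformly inside the support for all such samples if and only if $\theta=1$.
\end{abstract}

\maketitle

\section{Introduction}

For maxima of independent random variables, convergence of densities is a finer matter than convergence in law. De Haan and Resnick \cite{HR82} obtained it under the von Mises conditions, Sweeting \cite{S85} proved a converse, and Omey \cite{O88} gave rates. One may also ask how much independence is needed. Benjamini, Gurel-Gurevich and Peled \cite{BGP12} and Peled, Yadin and Yehudayoff \cite{PYY11} estimated the probability that $n$ events of equal probability all occur, when only any $k$ of them are independent. For $k<n$ and nontrivial events, this hypothesis never determines the probability, because a small multiple of the parity function can be added to the product measure. We shall see that the free situation is different.

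Let $(\calM,\tau)$ be a von Neumann algebra with a faithful normal tracial state. A {\it sample} is a family $X_1,\dots,X_n$ of selfadjoint operators affiliated with such an algebra and having a common distribution function $F$. We always assume that $F$ is absolutely continuous, and we write $\overline F=1-F$. The spectral maximum $X_1\lor\dots\lor X_n$ has the distribution function
$$
H(x)=1-\tau\Big(\bigvee_{i=1}^n \mathbf 1_{(x,\infty)}(X_i)\Big).
$$
Since $\tau$ is subadditive on joins, $0\le H(y)-H(x)\le n(F(y)-F(x))$ for $x<y$. Hence $H$ has a density. The theory of Ben Arous and Voiculescu \cite{BV06} starts from the fact that free projections are in general position:
\begin{equation}\label{eq:gp}
\tau(P_1\lor\dots\lor P_n)=\min\{\tau(P_1)+\dots+\tau(P_n),1\}.
\end{equation}
Thus $H=\max\{1-n\overline F,0\}$ for a free sample. The limit types are the free extreme value distributions $\Phi_\alpha^\fr$, given by
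$$
1-\Phi_\alpha^\fr(x)=
\begin{cases}
x^{-\alpha} \text{ on } I_\alpha=(1,\infty), & \alpha>0 \quad\text{(Fr\'echet type)};\\
(-x)^{-\alpha} \text{ on } I_\alpha=(-1,0), & \alpha<0 \quad\text{(Weibull type)};\\
e^{-x} \text{ on } I_\alpha=(0,\infty), & \alpha=0 \quad\text{(Gumbel type)}.
\end{cases}
$$
We denote their densities by $\varphi_\alpha^\fr$.

After \cite{BV06}, Ben Arous and Kargin \cite{BK10} related these laws to free point processes, and Ueda obtained rates for distribution functions in the free case \cite{U21} and in the Boolean case \cite{U25}. Densities were treated by Kindaichi and Ueda \cite{KU24}, whose result we now recall. Let $\omega_F$ be the right endpoint of $F$. We write $F\in\calF_\alpha$ if $F=\exp\{-e^{-\phi}\}$, where $\phi$ is $C^1$ (twice differentiable if $\alpha=0$) with $\phi'>0$ near $\omega_F$, and if the function $h_\alpha$ below satisfies the von Mises condition $|h_\alpha|\le g$, with $g$ nonincreasing and tending to $0$ at $\omega_F$. Let $F(s_n)=e^{-1/n}$ and $g_n=g(s_n)$.
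$$
\begin{array}{l|l|l}
 & h_\alpha(x) & (a_n,b_n)\\ \hline
\alpha>0,\ \omega_F=\infty & x\phi'(x)-\alpha & (s_n,0)\\
\alpha<0,\ \omega_F<\infty & (\omega_F-x)\phi'(x)+\alpha & (\omega_F-s_n,\omega_F)\\
\alpha=0 & (1/\phi')'(x) & (1/\phi'(s_n),s_n)
\end{array}
$$
Let $w_n(x)=a_nH'(a_nx+b_n)$ be the density of the normalized maximum, and write $w_n^\fr$ for it when the sample is free. For $F\in\calF_\alpha$, the laws $w_n^\fr(x)dx$ converge weakly to $\Phi_\alpha^\fr$, and by \cite{KU24},
\begin{equation}\label{eq:KU}
\sup_{x\in K}|w_n^\fr(x)-\varphi_\alpha^\fr(x)|=O(n^{-1}\lor g_n)
\end{equation}
for every compact $K\subset I_\alpha$. If $\alpha\notin[-1,0)$, one may take $K=I_\alpha$.

How much freeness does \eqref{eq:KU} need? We call a family {\it $k$-wise free} if any $k$ of its members are free. This condition concerns words of every length, unlike the finite-order independence studied for instance in \cite{PS26}. For convergence in law it suffices that $k\to\infty$, by a standard moment argument (Remark \ref{rem:moment}). For densities the relevant quantity turns out to be $k/n$.

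\begin{theorem}\label{thm:main}
Let $F\in\calF_\alpha$, and let $2\le k=k_n<n$ satisfy $k/n\to\theta\in[0,1]$.
\begin{itemize}
\item {\bf The case $1-\Phi_\alpha^\fr(x)<\theta$.} Let $K\subset I_\alpha$ be a compact set of such points. For large $n$, every $k$-wise free sample satisfies $w_n=w_n^\fr$ on $K$. In particular, \eqref{eq:KU} holds for $w_n$.
\item {\bf The case $1-\Phi_\alpha^\fr(x)>\theta$.} Let $x\in I_\alpha$ be such a point. For large $n$, there is a $k$-wise free sample with $w_n=0$ on an open interval with left endpoint $x$.
\item {\bf The whole of $I_\alpha$, for $\alpha\notin[-1,0)$.} With the constants $a_n,b_n$, uniform convergence can fail even for $k=n-1$. If the norming constants are chosen optimally in terms of $F,n,k$, then for large $n$ the worst uniform error over $k$-wise free samples lies between
$$
c\,\frac{n-k}{n}-C(n^{-1}\lor g_n)\quad\text{and}\quad C\Big(\frac{n-k+\log n}{n}\lor g_n\Big),
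$$
where $c,C>0$ do not depend on $n$ or $k$.
\end{itemize}
\end{theorem}

The theorem comes from a threshold for \eqref{eq:gp} itself, which to our knowledge has not been observed before. For $n$ projections of trace $p\le 1/n$, we prove that $k$-wise freeness implies \eqref{eq:gp} when
$$
np<\frac kn\Big(1-C\sqrt{\frac{\log k}{k}}\Big),
$$
with an absolute constant $C$, and does not imply it when $np>k/n$.

The first assertion follows from an inequality of Haagerup type \cite{H79} for a random subfamily. For the second, we plant a linear relation in a free Poisson family and hide it from every subfamily of size $k$ by a free deconvolution in $n$ variables. In one variable, such deconvolutions go back to the failure of the free Cram\'er and Raikov theorems \cite{BeV95,B04}; see also \cite{HMSU21}. The choice of the relation was suggested by the phase transition for spiked covariance matrices \cite{BBP05,BS06}.

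The threshold for projections is proved in Theorems \ref{thm:rigid} and \ref{thm:proj}. The samples are constructed in Theorem \ref{thm:gap}, and Theorem \ref{thm:main} is contained in Theorems \ref{thm:local} and \ref{thm:global}. For free cumulants we refer to \cite{NS06}.

\section{The case of small $np$ (general position)}

In this section, $2\le k<n$, and $P_1,\dots,P_n$ are projections of trace $p\in(0,1/n)$. We put $q=1-p$, $P_i^\circ=P_i-p$ and $[n]=\{1,\dots,n\}$.

\begin{definition}
We define
$$
t_{n,k}:=\frac nk\max_{1\le r<k}\,(3r)^{-2/r}\Big(\frac{k-r}{n-r}\Big)^2,
$$
where $r$ runs over integers.
\end{definition}

\begin{lemma}\label{lem:t}
We have $0<t_{n,k}\le k/n$. Moreover, for an absolute constant $C$,
$$
t_{n,k}\ge\frac kn\Big(1-C\sqrt{\frac{\log k}{k}}\Big)
\quad\text{and}\quad
t_{n,k}\ge1-C\,\frac{n-k+\log n}{n}.
$$
\end{lemma}
\begin{proof}
Note that $\frac kn(1-\frac rk)\le\frac{k-r}{n-r}\le\frac kn$ and $1-\frac2r\log 3r\le(3r)^{-2/r}\le1$. This gives the upper bound, and also the first lower bound on taking $r=\lfloor\sqrt{k\log k}\rfloor$. For the second we may assume $k\ge n/2$. We take $r=\lfloor k/2\rfloor\ge n/6$, for which $\frac{k-r}{n-r}\ge1-\frac{2(n-k)}n$.
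\end{proof}

A word is {\it reduced} if adjacent letters are different. For $J\subset[n]$, $r\ge1$ and a nonnegative function $\gamma$ on words, we set
$$
B_r^J[\gamma]:=\sum_{u=i_0i_1\cdots i_r}\gamma(u)\,e_{i_0i_r}\otimes P_{i_0}P_{i_1}^\circ\cdots P_{i_{r-1}}^\circ P_{i_r}\in M_n(\calM).
$$
Here $u$ runs over the reduced words with letters in $J$, and the $e_{ij}$ are matrix units.

\begin{lemma}\label{lem:norm}
If $|J|=k$ and $(P_i)_{i\in J}$ is free, then
$$
\|B_r^J[\gamma]\|\le3r\,\{(k-1)pq\}^{r/2}\max_u\gamma(u).
$$
\end{lemma}
\begin{proof}
Since $\tau$ is faithful, we may compute norms on the $L^2$-space of the algebra generated by $(P_i)_{i\in J}$. The reduced products of the $(pq)^{-1/2}P_i^\circ$, including the empty product, form an orthonormal basis. We have $(P_i^\circ)^2=pq+(q-p)P_i^\circ$ and $q\ge p$. Hence left multiplication by $P_i^\circ$ or $P_i$ has nonnegative entries in this basis. By entrywise comparison, it suffices to treat $B_r:=B_r^J[1]$.

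We work in the corner with unit $I=\sum_{i\in J}e_{ii}\otimes P_i$. Put $\rho=\sqrt{(k-1)pq}$ and $B_0=q^{-1}I$. We claim that
\begin{equation}\label{eq:rec}
B_1B_r=B_{r+1}+(k-2)p\,B_r+\rho^2B_{r-1},\qquad r\ge1.
\end{equation}
Indeed, $B_1B_r$ is a sum over reduced words $i_0i_1\cdots i_{r+1}$, in which the factor for $i_1$ is $P_{i_1}=P_{i_1}^\circ+p$. The part $P_{i_1}^\circ$ gives $B_{r+1}$. In the other part, there are $k-2$ choices of $i_1$ if $i_0\ne i_2$, and $k-1$ choices if $i_0=i_2$. In the latter case we use $P_{i_0}P_{i_0}^\circ=qP_{i_0}$ for $r\ge2$ and $P_{i_0}^2=P_{i_0}$ for $r=1$. This proves \eqref{eq:rec}.

Let $G=I+B_1=(P_iP_j)_{i,j\in J}$, $m=1+(k-2)p$ and $A=(G-mI)/(2\rho)$. Let $U_r$ be the Chebyshev polynomials of the second kind, with $U_{-1}=0$ and $U_{-2}=-1$. Then
$$
B_r=\rho^r\Big\{U_r(A)+\frac{(k-2)p}{\rho}U_{r-1}(A)-\frac pq\,U_{r-2}(A)\Big\},
$$
because both sides satisfy \eqref{eq:rec} and they agree for $r=0,1$.

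The sum $\sum_{i\in J}P_i$ has the free binomial law. As $kp<1$, this law has an atom of mass $1-kp$ at $0$ and is otherwise supported on $[m-2\rho,m+2\rho]$ (see \cite{SY01}). For the row $V=(P_i)_{i\in J}$ we have $VV^*=\sum_{i\in J}P_i$ and $V^*V=G$. So these operators have the same nonzero spectrum, and the support of $G$ has trace $kp$ under $\Tr\otimes\tau$. This support is therefore $I$, and $\|A\|\le1$. Finally, $|U_r|\le r+1$ on $[-1,1]$, $(k-2)p\le\rho$ and $p\le q$. Hence $\|B_r\|\le3r\rho^r$.
\end{proof}

\begin{theorem}\label{thm:rigid}
If $P_1,\dots,P_n$ are $k$-wise free and $np<t_{n,k}$, then
$$
\tau(P_1\lor\dots\lor P_n)=np.
$$
Consequently, every $k$-wise free sample satisfies $H(x)=1-n\overline F(x)$ whenever $n\overline F(x)<t_{n,k}$.
\end{theorem}
\begin{proof}
Suppose that $\tau(\bigvee_iP_i)<np$, and let $V=(P_1,\dots,P_n)$. The supports of $VV^*$ and $V^*V$ have the same trace, so the latter is strictly smaller than $\sum_ie_{ii}\otimes P_i$. Hence there is a unit vector $\xi=(\xi_1,\dots,\xi_n)$ with
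$$
\xi_i\in P_iL^2(\calM)\quad\text{and}\quad\xi_1+\dots+\xi_n=0.
$$
We have $\sum_{j\ne i}\xi_j=-\xi_i$ and $P_i^\circ\xi_i=q\xi_i$. Summing over $i_r,i_{r-1},\dots,i_1$ in this order, we obtain
\begin{equation}\label{eq:eigen}
B_r^{[n]}[1]\,\xi=(-1)^rq^{r-1}\xi.
\end{equation}

Fix $1\le r<k$, and let $J$ be a uniformly random $k$-element subset of $[n]$. For a word $u$ of length $r+1$, let $\pi(u)$ be the probability that all its letters lie in $J$. Then
$$
\pi(u)\ge\prod_{j=0}^r\frac{k-j}{n-j}\ge\frac kn\Big(\frac{k-r}{n-r}\Big)^r
\quad\text{and}\quad
B_r^{[n]}[1]=\mathbb E\,B_r^J[1/\pi].
$$
The matrix $B_r^J[1/\pi]$ is supported on $J\times J$. By \eqref{eq:eigen} and Lemma \ref{lem:norm},
$$
q^{r-1}\le3r\{(k-1)pq\}^{r/2}\,\frac nk\Big(\frac{n-r}{k-r}\Big)^r\,\mathbb E\sum_{i\in J}\|\xi_i\|^2.
$$
The expectation equals $k/n$, and $k-1\le kq$. Therefore
$$
1\le3r\,(kp)^{r/2}\Big(\frac{n-r}{k-r}\Big)^r.
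$$
Since $r$ was arbitrary, we get $np\ge t_{n,k}$, a contradiction.
\end{proof}

\section{The case $np>k/n$ (gaps in the spectrum)}

In this section, we construct $k$-wise free families through their free cumulants. The difficulty is to show that the prescribed cumulants come from a positive trace.

Let $\calA$ be the space of complex polynomials without constant term in noncommuting selfadjoint variables $y_1,\dots,y_n$. For a nonempty word $u=i_1\cdots i_r$, not necessarily reduced, we put $|u|=r$, $y_u=y_{i_1}\cdots y_{i_r}$ and
$$
\widehat u:=y_{i_1}(y_{i_2}-\delta_{i_1i_2})\cdots(y_{i_r}-\delta_{i_{r-1}i_r}).
$$
The leading term of $\widehat u$ is $y_u$, so these polynomials form a basis of $\calA$. We identify functions on nonempty words with linear functionals on $\calA$ by means of the basis $(y_u)$.

Let $\chi(u)=1$ if all letters of $u$ are equal, and $\chi(u)=0$ otherwise. Then $p\chi$ is the joint free cumulant function of a free family of $n$ free Poisson variables with rate $p$. As a functional, $\chi$ is the sum of the evaluations at the $n$ coordinate vectors, and $\widehat u$ vanishes at these vectors if $|u|\ge2$. Thus
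\begin{equation}\label{eq:chi}
\chi(\widehat u^{\,*}\widehat v)=
\begin{cases}1,& u=v\text{ and }|u|=1;\\0,&\text{otherwise}.\end{cases}
\end{equation}

\begin{lemma}\label{lem:pos}
Let $p>0$. Let $\psi$ be a bounded real function on nonempty words which is invariant under rotation and reversal. For $a,b\ge1$, define the matrix
$$
E_{ab}:=p^{-(a+b)/2}\big(\psi(\widehat u^{\,*}\widehat v)\big)_{|u|=a,\,|v|=b}.
$$
Assume that, for some $R>1$, the operator norms satisfy
\begin{equation}\label{eq:small}
\sum_{a,b\ge1}R^{a+b}\|E_{ab}\|<R^2-1.
\end{equation}
Then $p\chi-\psi$ is the joint free cumulant function of $n$ bounded selfadjoint operators in some $(\calM,\tau)$.
\end{lemma}
\begin{proof}
For $s\in[0,1]$, put $\kappa=p\chi-s\psi$, and let $\mu$ be the unital functional on polynomials with free cumulants $\kappa$. By the moment-cumulant formula, $\mu$ is tracial and $|\mu(y_u)|\le C^{|u|}$. It suffices to prove that $\mu(f^*f)\ge0$ for all polynomials $f$ when $s=1$. The GNS construction then gives the operators \cite[Proposition 5.2.14]{AGZ10}.

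{\it Step 1: a Fock model.} We use the model of \cite{GSS92} with a form which may be indefinite. On the algebraic direct sum $\C\Omega\oplus\bigoplus_{m\ge1}\calA^{\otimes m}$, where $f\otimes\Omega=f$, define a Hermitian form by making the summands orthogonal and setting
$$
\langle\Omega,\Omega\rangle=1,\qquad
\langle f\otimes\zeta,f'\otimes\zeta'\rangle=\kappa(f^*f')\langle\zeta,\zeta'\rangle.
$$
Define operators by $T_i\Omega=y_i+\kappa(y_i)\Omega$ and
$$
T_i(f\otimes\zeta)=y_i\otimes f\otimes\zeta+(y_if)\otimes\zeta+\kappa(y_if)\zeta+\kappa(y_i)f\otimes\zeta.
$$
They are symmetric for this form. In the expansion of $\langle\Omega,T_{i_1}\cdots T_{i_r}\Omega\rangle$, the four terms respectively open a block, continue the last open block, close it, and form a singleton. Each noncrossing partition arises once, with its cumulant weight. Hence $\mu(f)=\langle\Omega,f(T)\Omega\rangle$ and $\mu(f^*f)=\langle f(T)\Omega,f(T)\Omega\rangle$.

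{\it Step 2: the cyclic subspace.} As for free Appell polynomials \cite{A04}, define a linear map $D$ by $D1=\Omega$ and
$$
Dy_u=\sum_{u=u_1\cdots u_m}y_{u_1}\otimes\dots\otimes y_{u_m},
$$
where the sum is over all factorizations into nonempty words. Then
$$
T_iDy_u=Dy_{iu}+\sum_{u=vv'}\kappa(y_{iv})Dy_{v'},
$$
where $u,v,v'$ may be empty and $y_\emptyset=1$. So every $f(T)\Omega$ lies in the range of $D$. We shall prove that the form is nonnegative on this range.

Let $z_1,\dots,z_n$ be further noncommuting variables, which commute with the $y_j$, and put $z_i'=z_i(1-z_i)^{-1}$. Applying the formal identity $\sum_{l\ge1}z_i^ly_i^l=\sum_{l\ge1}(z_i')^ly_i(y_i-1)^{l-1}$ to each maximal run of equal letters gives
$$
\Sigma:=\sum_{u\ne\emptyset}z_uy_u=\sum_{u\ne\emptyset}z_u'\,\widehat u.
$$
Since $D\Sigma=\sum_{m\ge1}\Sigma^{\otimes m}$, comparison of the coefficients of $z_u'$ yields
\begin{equation}\label{eq:D}
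D\widehat u=\sum_{u=u_1\cdots u_m}\widehat u_1\otimes\dots\otimes\widehat u_m.
\end{equation}

Fix $N$, and let $\gamma$ range over the finite-dimensional space of complex functions supported on words of length at most $N$. With $\widehat\emptyset=1$, put
$$
\Xi(\gamma)=\sum_u\gamma(u)p^{-|u|/2}D\widehat u,\qquad
Q(\gamma,\gamma')=\langle\Xi(\gamma),\Xi(\gamma')\rangle.
$$
Write $Q(\gamma)=Q(\gamma,\gamma)$, $\gamma_u(v)=\gamma(uv)$ and $Q_a(\gamma)=\sum_{|u|=a}Q(\gamma_u)$. By \eqref{eq:D},
$$
\Xi(\gamma)=\gamma(\emptyset)\Omega+\sum_{u\ne\emptyset}p^{-|u|/2}\,\widehat u\otimes\Xi(\gamma_u).
$$
Together with \eqref{eq:chi}, this gives
\begin{equation}\label{eq:Q}
Q(\gamma)=|\gamma(\emptyset)|^2+Q_1(\gamma)-s\sum_{a,b\ge1}\ \sum_{|u|=a,\,|v|=b}E_{ab}(u,v)\,Q(\gamma_u,\gamma_v).
\end{equation}

{\it Step 3: continuity in $s$.} The forms $Q$ and $Q_1$ depend continuously on $s$. Let $\mathcal S$ be the closed set of all $s\in[0,1]$ for which
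\begin{equation}\label{eq:cone}
Q\ge0\quad\text{and}\quad R^2Q-Q_1\ge0.
\end{equation}
For $s=0$, \eqref{eq:Q} gives $Q(\gamma)=\sum_u|\gamma(u)|^2$, so $0\in\mathcal S$.

Let $s\in\mathcal S$. Then $Q_{a+1}(\gamma)=\sum_{|u|=a}Q_1(\gamma_u)\le R^2Q_a(\gamma)$. Since $Q\ge0$, the inner sum in \eqref{eq:Q} has modulus at most
$$
\|E_{ab}\|\,Q_a(\gamma)^{1/2}Q_b(\gamma)^{1/2}\le R^{a+b-2}\|E_{ab}\|\,Q_1(\gamma).
$$
By \eqref{eq:small}, there is therefore $\beta>R^{-2}$ such that
$$
Q(\gamma)\ge|\gamma(\emptyset)|^2+\beta Q_1(\gamma).
$$
If $Q(\gamma)=0$, then $\gamma(\emptyset)=0$ and $Q(\gamma_i)=0$ for each letter $i$. By iteration, $\gamma=0$. Thus $Q$ is positive definite, and so is $R^2Q-Q_1\ge(R^2-\beta^{-1})Q$. As the dimension is finite, \eqref{eq:cone} holds in a neighborhood of $s$. Hence $\mathcal S$ is also open, and $1\in\mathcal S$. Since $N$ was arbitrary, the form is nonnegative on the range of $D$.
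\end{proof}

For the rest of this section, let $2\le k<n$ and $k/n<np\le1$. We put
\begin{equation}\label{eq:eps}
\sigma:=\sqrt{\frac{k}{n^2p}}<1,\qquad
\varepsilon:=\frac{(1-\sigma)^3}{4n^2}\binom nk^{-1/2}.
\end{equation}
Note that $0<\varepsilon<p\le1/n\le1/3$.

\begin{theorem}\label{thm:proj}
There are $k$-wise free projections $P_1,\dots,P_n$ of trace $p$, whose joint distribution is invariant under permutations, such that
$$
\tau(P_1\lor\dots\lor P_n)\le np-\varepsilon.
$$
\end{theorem}
\begin{proof}
Let $\nu_1,\dots,\nu_n\in\R^{n-1}$ be the vertices of a regular simplex, with $\nu_i^*\nu_j=\delta_{ij}-1/n$. Put $f_i=\nu_i\nu_i^*$. We regard the $f_i$ as elements of $M_{n-1}(\C)\oplus\C$, with the tracial state which equals $\varepsilon\Tr$ on the first summand. Let $S$ be a standard semicircular element free from this algebra, and put $Z_i=Sf_iS$. By \cite[Example 12.19]{NS06}, the joint free cumulants of the $Z_i$ are
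$$
\kappa^Z(i_1\cdots i_r)=\varepsilon\Tr(f_{i_1}\cdots f_{i_r}).
$$
The operator $S$ has trivial kernel. Hence the support of each $Z_i$ has trace $\varepsilon$, while the join of these supports, which is the support of $S(\sum_if_i)S$, has trace $(n-1)\varepsilon$.

Define $\psi(u)=\kappa^Z(u)$ if $u$ has at most $k$ different letters, and $\psi(u)=0$ otherwise. This function is bounded and real, and it is invariant under rotation, reversal and permutations of the alphabet. Let us verify \eqref{eq:small}. Since $\nu_i^*(f_j-\delta_{ij})=-\frac1n\nu_j^*$, we have
$$
\widehat u(f_1,\dots,f_n)=(-1/n)^{a-1}\nu_{i_1}\nu_{i_a}^*,\qquad u=i_1\cdots i_a.
$$
Every monomial of $\widehat u^{\,*}\widehat v$ has the same set of letters as $uv$. Thus $|\psi(\widehat u^{\,*}\widehat v)|\le\varepsilon n^{2-a-b}$ for $|u|=a$, $|v|=b$, and this value is nonzero for at most $\binom nkk^{a+b}$ pairs $(u,v)$. Bounding by the Hilbert--Schmidt norm, we obtain
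$$
\|E_{ab}\|\le\varepsilon n^2\binom nk^{1/2}\sigma^{a+b}=\frac{(1-\sigma)^3}{4}\,\sigma^{a+b}.
$$
For $R=(1+\sigma)/(2\sigma)$, it follows that
$$
\sum_{a,b\ge1}R^{a+b}\|E_{ab}\|\le\frac{(1-\sigma)(1+\sigma)^2}{4}<\frac{(1-\sigma)(1+3\sigma)}{4\sigma^2}=R^2-1.
$$

By Lemma \ref{lem:pos}, there is a family $(Y_i')$ with free cumulants $p\chi-\psi$. Take it free from $(Z_i)$, and put $Y_i=Y_i'+Z_i$. The cumulant function $p\chi-\psi+\kappa^Z$ of $(Y_i)$ is permutation invariant, and it equals $p\chi$ on all words with at most $k$ different letters. So the $Y_i$ are $k$-wise free, and each has the free Poisson law with rate $p$. Let $P_i$ be the support of $Y_i$. Then $\tau(P_i)=p$.

It remains to estimate the join. By \cite[Theorem 7.4]{BeV98}, if $\mu_1\boxplus\mu_2$ has an atom of mass $m$ at $0$, then $\mu_1(\{x\})+\mu_2(\{-x\})=1+m$ for some $x$. We apply this to the laws $\mu_1$ of $Y_i'$ and $\mu_2$ of $Z_i$, with $m=1-p$. Since $\mu_2(\{-x\})\ge1-p>\varepsilon$ and $\mu_2(\{0\})=1-\varepsilon$, we must have $x=0$. Hence the support of $Y_i'$ has trace $p-\varepsilon$. Each $P_i$ is dominated by the join of the supports of $Y_i'$ and $Z_i$. Therefore
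\[
\tau(P_1\lor\dots\lor P_n)\le n(p-\varepsilon)+(n-1)\varepsilon=np-\varepsilon.\qedhere
\]
\end{proof}

A small error in $H$ at one point need not produce a large error in its density. To obtain one, we extend the $P_i$ to a sample for which $H$ is constant on an interval. We use two standard properties of tracial amalgamated free products.

\begin{lemma}\label{lem:amalg}
Let $P$ be a projection of trace $p$ in $(\calN,\tau)$, and let $\calB=\C P+\C(1-P)$. Embed $\calB$ in $\calD=L^\infty(0,1)$ by $P=\mathbf 1_{(1-p,1)}$. Then the following hold in $\calN*_\calB\calD$.
\begin{enumerate}
\item A unital $*$-subalgebra $\calC\subset\calN$ which is free from $\calB$ is free from $\calD$.
\item The algebras $P\calN P$ and $P\calD$ are free with respect to $p^{-1}\tau$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\mathcal E$ be the trace-preserving conditional expectation onto $\calB$.

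(1) Take an alternating product of centered elements of $\calC$ and $\calD$. Split each factor from $\calD$ into a centered element of $\calB$ and an element of $\calD\cap\ker\mathcal E$, and expand. A term with no factor of the second kind has trace zero, since $\calB$ and $\calC$ are free. In any other term, the factors of the second kind cut the product into pieces. Each nonempty piece is an alternating product of centered elements of $\calB$ and $\calC$ with at least one factor from $\calC$. It is orthogonal to $\calB$, and so lies in $\calN\cap\ker\mathcal E$. The term has trace zero by freeness over $\calB$.

(2) On both algebras, $\mathcal E(x)=p^{-1}\tau(x)P$. So this is a case of freeness over $\calB$.
\end{proof}

\begin{theorem}\label{thm:gap}
Suppose that $p=\overline F(x_0)$ satisfies $k/n<np\le1$, and let $\varepsilon$ be as in \eqref{eq:eps}. There is a $k$-wise free sample for which $H$ is constant on
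$$
\{x\in\R: F(x_0)\le F(x)\le F(x_0)+\varepsilon/n^2\}.
$$
In particular, $H'=0$ on an open interval with left endpoint $x_0$.
\end{theorem}
\begin{proof}
Take $P_1,\dots,P_n\in\calM_0$ from Theorem \ref{thm:proj}. For $i=1,\dots,n$, let $\calM_i$ be the algebra of Lemma \ref{lem:amalg} with $\calN=\calM_{i-1}$ and $P=P_i$. Let $\Theta_i\in\calM_i$ be the identity function in the new copy of $L^\infty(0,1)$. By Lemma \ref{lem:amalg} (1), replacing $P_i$ by $\Theta_i$ at the $i$-th step preserves $k$-wise freeness. Hence $X_i=F^{\leftarrow}(\Theta_i)$, where $F^{\leftarrow}$ is the quantile function, is a $k$-wise free sample. It satisfies $\mathbf 1_{(x,\infty)}(X_i)=\mathbf 1_{(F(x),1)}(\Theta_i)$.

Put $\eta=\varepsilon/n^2$ and $P_i'=\mathbf 1_{(1-p+\eta,1)}(\Theta_i)\le P_i$. It suffices to prove $\bigvee_iP_i'=\bigvee_iP_i$. Let $V_i=\bigvee_{j\ne i}P_j$. By symmetry, $\tau(P_i\land V_i)$ does not depend on $i$. The identity $\tau(P\lor P')+\tau(P\land P')=\tau(P)+\tau(P')$ gives
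$$
\varepsilon\le np-\tau\Big(\bigvee_jP_j\Big)=\sum_{l=1}^n\tau\Big(P_l\land\bigvee_{j<l}P_j\Big)\le n\,\tau(P_i\land V_i).
$$
Thus $\tau(P_i\land V_i)\ge n\eta$. Now consider
$$
V_i':=\bigvee_{j<i}P_j'\lor\bigvee_{j>i}P_j\in\calM_{i-1}.
$$
We have $V_i'\le V_i$ and $\tau(V_i-V_i')\le(n-1)\eta$, so $\tau(P_i\land V_i')\ge\eta$. By Lemma \ref{lem:amalg} (2), the projections $P_i\land V_i'$ and $P_i'$ are free in $P_i\calM_iP_i$. Their traces add up to at least $p$, so their join is $P_i$ by \eqref{eq:gp}. Therefore $P_i'\lor V_i'=P_i\lor V_i'$. Using this for $i=1,\dots,n$ in turn, we replace every $P_i$ by $P_i'$ without changing the join.
\end{proof}

\begin{example}
\leavevmode
\begin{enumerate}
\item ({\it Three projections}) Since $3/4>2/3$, there are three pairwise free projections of trace $1/4$ whose join has trace less than $3/4$.
\item ({\it All proper subfamilies free}) Let $k=n-1$ and $p=1-e^{-1/n}$. We have
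\begin{equation}\label{eq:edge}
1-\frac1{2n}<n(1-e^{-1/n})<1.
\end{equation}
Hence $1-\sigma\ge1/(4n)$, and Theorems \ref{thm:proj} and \ref{thm:gap} apply with $\varepsilon\ge n^{-11/2}/256$.
\end{enumerate}
\end{example}

\section{The case $F\in\calF_\alpha$ (convergence of densities)}

In this section, we assume $F\in\calF_\alpha$. Suprema involving densities are essential suprema. The weak convergence of free maxima means that
\begin{equation}\label{eq:tail}
n\overline F(a_nx+b_n)\to1-\Phi_\alpha^\fr(x)\in(0,1),\qquad x\in I_\alpha.
\end{equation}

\begin{theorem}\label{thm:local}
Let $2\le k_n<n$ and $k_n/n\to\theta$.
\begin{enumerate}
\item If $K\subset I_\alpha$ is compact and $1-\Phi_\alpha^\fr<\theta$ on $K$, then for large $n$ every $k_n$-wise free sample satisfies $w_n=w_n^\fr$ on $K$.
\item Let $O=\{x\in I_\alpha:1-\Phi_\alpha^\fr(x)>\theta\}$. For each $x\in O$ and all large $n$, some $k_n$-wise free sample has $w_n=0$ on an open interval with left endpoint $x$.
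\item If $\theta<1$, there is one sequence of $k_n$-wise free samples such that, for every $x$ in a dense $G_\delta$ subset of $O$, we have $w_n(x)=0$ for infinitely many $n$.
\end{enumerate}
In particular, $w_n\to\varphi_\alpha^\fr$ locally uniformly on $I_\alpha$ for all sequences of $k_n$-wise free samples if and only if $\theta=1$.
\end{theorem}
\begin{proof}
(1) Here $\theta>0$, so $k_n\to\infty$, and $t_{n,k_n}\to\theta$ by Lemma \ref{lem:t}. Choose $x'\in I_\alpha$ with $x'<\min K$ and $1-\Phi_\alpha^\fr(x')<\theta$. By \eqref{eq:tail} and monotonicity, for large $n$ we have $n\overline F(a_nx+b_n)<t_{n,k_n}$ for all $x\ge x'$. Now apply Theorem \ref{thm:rigid}.

(2) By \eqref{eq:tail}, Theorem \ref{thm:gap} applies to $x_0=a_nx+b_n$ for large $n$.

(3) Let $x_1,x_2,\dots$ enumerate the rational points of $O$. By (2), we can choose $n_1<n_2<\cdots$ and samples such that $w_{n_l}=0$ on an open interval $O_l\subset O$ with left endpoint $x_l$. For the other $n$, take free samples. Each set $\bigcup_{l\ge L}O_l$ is open and dense in $O$, so their intersection is a dense $G_\delta$ set by Baire's theorem.

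The last assertion follows from (1), (2) and \eqref{eq:KU}.
\end{proof}

We turn to uniform convergence on the whole of $I_\alpha$, and allow any norming constants. Let $\alpha\notin[-1,0)$, and let $\ell_\alpha$ be the left endpoint of $I_\alpha$. Then $a_n\ell_\alpha+b_n=s_n$. The supremum $M_\alpha$ of $\varphi_\alpha^\fr$ is its right limit at $\ell_\alpha$; it equals $|\alpha|$ if $\alpha\ne0$ and $1$ if $\alpha=0$.

\begin{definition}
For $a>0$ and $b\in\R$, we define
$$
\Delta_{n,k}(a,b):=\sup\ \sup_{x\in I_\alpha}|aH'(ax+b)-\varphi_\alpha^\fr(x)|,
$$
where the first supremum is over all $k$-wise free samples of size $n$ from $F$.
\end{definition}

\begin{theorem}\label{thm:global}
Let $\alpha\notin[-1,0)$ and $F\in\calF_\alpha$. There are $c,C>0$ such that, for all large $n$ and all $2\le k<n$, we have $\Delta_{n,k}(a_n,b_n)\ge M_\alpha$ and
$$
c\,\frac{n-k}{n}-C(n^{-1}\lor g_n)\le\inf_{a,b}\Delta_{n,k}(a,b)\le C\Big(\frac{n-k+\log n}{n}\lor g_n\Big).
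$$
\end{theorem}
\begin{proof}
For the upper bound, put $N=\lceil n/t_{n,k}\rceil\ge n$. For $x\in I_\alpha$,
$$
n\overline F(a_Nx+b_N)\le n(1-e^{-1/N})<n/N\le t_{n,k}.
$$
By Theorem \ref{thm:rigid}, $a_NH'(a_Nx+b_N)=(n/N)w_N^\fr(x)$ on $I_\alpha$. Hence \eqref{eq:KU} gives
$$
\Delta_{n,k}(a_N,b_N)\le O(N^{-1}\lor g_N)+M_\alpha(1-n/N).
$$
Since $g_N\le g_n$ and $n/N\ge t_{n,k}-1/n$, the upper bound follows from Lemma \ref{lem:t}.

For the lower bounds, fix $a,b$, and write $\Delta=\Delta_{n,k}(a,b)$ and $t=n\overline F(a\ell_\alpha+b)$. Suppose first that $t>k/n$. Then some $k$-wise free sample has $H'=0$ on an interval with left endpoint $a\ell_\alpha+b$. Indeed, we use Theorem \ref{thm:gap} if $t\le1$, and a free sample if $t>1$. Thus $\Delta\ge M_\alpha$. By \eqref{eq:edge}, this case includes $(a,b)=(a_n,b_n)$.

Suppose now that $t\le k/n$, and take a free sample. Its normalized density has mass at most $t$ on $I_\alpha$. If $\alpha<-1$, then $I_\alpha$ has length $1$, and so $\Delta\ge1-k/n$.

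It remains to treat $\alpha\ge0$. Put $\lambda=a/a_n$ and $y=(a\ell_\alpha+b-b_n)/a_n$. By \eqref{eq:edge}, we have $y>\ell_\alpha$ and
\begin{equation}\label{eq:mass}
\int_{\ell_\alpha}^yw_n^\fr(x)\,dx=n(1-e^{-1/n})-t\ge\frac{n-k}{2n}.
\end{equation}
The density normalized by $a,b$ takes the value $\lambda w_n^\fr(y+\lambda z)$ at $\ell_\alpha+z$. We may assume that $\Delta$ is below a small constant depending on $\alpha$, since otherwise the bound holds with a small $c$. Integration over $1<z<2$ then shows that the mass of $w_n^\fr$ on $(y+\lambda,\infty)$ is bounded away from zero. By tightness, $y+\lambda$ is bounded, and hence so is $\lambda$. Therefore \eqref{eq:KU} gives
$$
|\lambda\varphi_\alpha^\fr(y+\lambda z)-\varphi_\alpha^\fr(\ell_\alpha+z)|\le\Delta':=\Delta+C(n^{-1}\lor g_n),\qquad z>0.
$$
We use this for $z\to0$ and $z=1$, and take the quotient. If $\alpha=0$, we get
$$
\lambda e^{-y}=1+O(\Delta'),\qquad e^{-\lambda}=e^{-1}+O(\Delta').
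$$
If $\alpha>0$, we get
$$
(\lambda/y)\,y^{-\alpha}=1+O(\Delta'),\qquad(1+\lambda/y)^{-\alpha-1}=2^{-\alpha-1}+O(\Delta').
$$
In both cases $y-\ell_\alpha=O(\Delta')$. For large $n$ the functions $w_n^\fr$ are uniformly bounded on $I_\alpha$, so \eqref{eq:mass} yields $(n-k)/n=O(\Delta')$. This is the lower bound.
\end{proof}

\begin{example}
For the classical extreme value distributions we have $h_\alpha=0$, so we can take $g=0$.
\begin{enumerate}
\item ({\it Gumbel distribution}) Let $k=\lfloor n/2\rfloor$. At each $x>\log2$, the density $w_n(x)$ is eventually the free one. For each $0<x<\log2$, it can vanish on an interval starting at $x$.
\item ({\it Fr\'echet distribution}) If $k/n\to\theta\in(0,1)$, the two regions meet at $x=\theta^{-1/\alpha}$.
\item ({\it The uniform rate}) For these two distributions, and for the Weibull distribution with $\alpha<-1$, the quantity $\inf_{a,b}\Delta_{n,k}(a,b)$ has exact order $(n-k)/n$ whenever $n-k\ge\log n$. We do not know whether the term $\log n$ in Theorem \ref{thm:global} is needed.
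\end{enumerate}
\end{example}

\begin{remark}\label{rem:moment}
The gaps above do not affect convergence in law when $k\to\infty$. This follows from the classical moment argument, used for independent events in \cite{BGP12}. Let $P_1,\dots,P_n$ be $k$-wise free with trace $p\le1/n$, and put $q=1-p$, $E=1-\bigvee_iP_i$ and $m=\lfloor k/2\rfloor$. Let $L_j$ be the sum of all reduced products $P_{i_1}^\circ\cdots P_{i_j}^\circ$. There are $N_j=n(n-1)^{j-1}$ of them, and we set $L_0=1$ and $N_0=1$. The elements $L_0,\dots,L_m$ are orthogonal, with $\tau(L_j^2)=N_j(pq)^j$ and $\tau(L_jE)=N_j(-p)^j\tau(E)$. Bessel's inequality gives
$$
\tau(E)\le\Big(\sum_{j=0}^mN_j(p/q)^j\Big)^{-1}.
$$

For $p=1/n$, this yields $\tau(E)\le1/(m+1)$. Now $dH\le n\,dF$, and the law of the free maximum is $n\,dF$ restricted to $\{n\overline F<1\}$. So the two laws are within $1/(m+1)$ in total variation.

For $np<1$, the full series has sum $(1-np)^{-1}$, and its terms with $j>m$ add up to at most $(np)^{m+1}/(1-np)$. Hence $np-\tau(\bigvee_iP_i)\le(np)^{m+1}$. It follows that a gap starting at $x_0$ has $F$-measure at most $(n\overline F(x_0))^{m+1}/n$. Thus, for $\theta>0$, the gaps in Theorem \ref{thm:local} (2) must have exponentially small measure, and by \eqref{eq:eps} those constructed here have measure at least $e^{-Cn}$.
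\end{remark}

\end{document}
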